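# Row-wise Fusion with Small Clients: Minimax Rates for Personalized Models and Variable-Level Structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the statistical limits of row-wise fusion. In this federated model, each row of a $p\times q$ coefficient matrix takes at most $K$ values across $M$ clients, and every row has its own partition of the clients. Our results concern Gaussian designs and cover every local sample size $n\ge1$. They are governed by
$$D=\min\{p,\ \sigma^2(K^{2p/n}-1)\},\qquad s^2=(\sigma^2+D)/n .$$
With polynomially many clients and no separation condition, the minimax squared error of a personalized model is of order $D$. The minimax Wasserstein error for the group effects and proportions of a variable is of order $\min\{1,sM^{-1/(4K-2)}\}$. Neither rate depends on $q$. For fixed $q$, the smallest gap at which the number of groups can be found is of order $sM^{-1/(4K-4)}$, and we characterize when the group effects can be estimated at the oracle rate. The variable-level rates are attained in polynomial time outside a logarithmic window of sample sizes.

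**Keywords:** personalized federated learning, row-wise fusion, minimax rates, finite mixtures

## 1 Introduction

Clients in a federation often agree on the effects of some variables and disagree on others. Zhou, Li and Zheng (2025) model this by clustering each row of a multivariate regression matrix separately across clients. Their sparse row-wise fusion (SROF) estimator has two purposes. It should give each client an accurate model, and it should reveal how many distinct effects each variable has and what they are.

Their statistical theory states that, under conditions on the design and the tuning parameters, the estimator that knows the groups is a local minimizer of the SROF objective. They read this as saying that a gap well above $N_{\min}^{-1/2}$ suffices to identify the groups, where $N_{\min}$ is the smallest pooled sample size of a group. The existence of a good local minimizer, however, does not say what can be learned from the data. The question matters most when clients are small. In their application there are 106 variables, the median client has 31 observations, and the smallest has three.

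This paper finds the best possible accuracy for both purposes, at every local sample size.

**Challenge.** When $n<p$, a client cannot isolate one variable by regression. The other rows act as noise, and they can follow any of $K^{p-1}$ patterns with arbitrary dependence. This noise is discrete, so part of it can be decoded and removed. An optimal estimator must remove that part without separation and without introducing bias. A matching lower bound must show that the remainder hides a variable as well as Gaussian noise does, even from arbitrarily many clients.

**Our Contributions.**

1. **Personalized models.** The minimax squared error is of order $D$ (Theorem 1). The bounds match up to a constant factor, so the exponent $2p/n$ is exact.
2. **Variable-level structure.** Learning the effects and proportions of a variable to accuracy $\epsilon$ takes of order $(s/\epsilon)^{4K-2}$ clients (Theorem 2). For small clients, $\sigma=1$ and $q\le p$, this is $(p/(n\epsilon^2))^{2K-1}$, and one observation per client is enough.
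3. **Limits of the oracle property.** We find the smallest gap at which groups can be counted, and the minimax rate for separated effects (Theorem 3). The oracle rate is attainable exactly when $D\lesssim\sigma^2$ and the gap is at least of order $\sigma/\sqrt n$.

### 1.1 Related Work and Our Distinctions

**Fusion across clients.** Concave pairwise fusion for subgroups is due to Ma and Huang (2017), and Tang and Song (2016) cluster coefficients variable by variable. The closest minimax result we know is the lower bound of She, Hu and Sun (2026) for scalar responses. They observe that clustering within rows need not improve the order of the error. Theorem 1 agrees when $q=1$ and $n$ is well above $p$. It also identifies the gains that appear when $q$ is large or $n<p$.

**Mixed regression and random coefficients.** Kong et al. (2020), Su, Xu and Yang (2022) and Jain et al. (2023) learn mixtures of regressions from small batches. Their guarantees are polynomial in the number of components or their inverse weights, and here there may be $K^p$ components. Arellano and Bonhomme (2012) identify distributions of coefficients when each unit has more observations than heterogeneous regressors.

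**Finite mixtures.** The exponent $1/(4K-2)$ was established by Heinrich and Kahn (2018) and Wu and Yang (2020), who also treat separated components. We use their device of matching moments, and the projection and slicing scheme of Doss et al. (2023). Those papers observe draws from the mixture directly. Our task is to find the noise level $s$ that regression imposes, and to attain it when the noise is unknown and varies between clients.

**Discrete regression.** Lemma 1 adapts the truncated second moment argument of Reeves, Xu and Zadik (2021). Lemma 4 builds on the principle that random projections of nearly orthogonal vectors look Gaussian (Diaconis and Freedman 1984), and turns it into a Fisher information bound.

## 2 Problem Formulation

### 2.1 Model

Client $m\le M$ observes
$$y_{mi}=\Theta_m^\top x_{mi}+\sigma\varepsilon_{mi},\qquad i=1,\dots,n,$$
where all $x_{mi}\sim N(0,I_p)$ and $\varepsilon_{mi}\sim N(0,I_q)$ are independent. Write $\theta_{mj}\in\mathbb R^q$ for row $j$ of $\Theta_m$. The parameter class is
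$$\mathcal P=\big\{(\Theta_m)_{m\le M}:\ \|\theta_{mj}\|\le1,\ \ \#\{\theta_{1j},\dots,\theta_{Mj}\}\le K\ \text{ for all } m,j\big\}.$$
The partitions are arbitrary, and zero rows are allowed.

Throughout, $K\ge2$ and $\sigma$ are known, $p\ge2$, and $\sigma\ge p^{-A}$ for a fixed $A>0$. Unless stated otherwise, the constants $c,C$ and those in $\lesssim,\asymp$ depend only on $K$ and $A$.

### 2.2 Background on the Two Estimation Targets

The first target is the collection of personalized models. The second is the distribution of effects of variable $j$, namely $\mu_j=M^{-1}\sum_m\delta_{\theta_{mj}}$. Its atoms are the group effects and its weights are the group proportions. With $W_1$ the Wasserstein distance, the minimax risks are
$$\mathcal R_{\rm cl}=\inf_{\hat\Theta}\sup_{\mathcal P}\frac1M\sum_m\mathbb E\|\hat\Theta_m-\Theta_m\|^2,\qquad 
\mathcal R_{\rm var}=\inf_{\hat\mu}\sup_{\mathcal P}\max_j\mathbb E\,W_1(\hat\mu_j,\mu_j).$$

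Let $D=D_n$ and $s$ be as in the abstract, and put $\Lambda=1+p/\sigma^2$ and $n_*=2p\log K/\log\Lambda$. There are three regimes.

| Local sample size | Order of $D$ | Order of $s^2$ |
|---|---|---|
| $n\le n_*$ | $p$ | $(p+\sigma^2)/n$ |
| $n_*<n<p$ | $\sigma^2K^{2p/n}$ | $\sigma^2K^{2p/n}/n$ |
| $n\ge\max(n_*,p)$ | $\sigma^2p/n$ | $\sigma^2/n$ |

## 3 Estimation without Recovering the Groups: The Algorithms

**Notation.** The norm $\|\cdot\|$ is Euclidean or Frobenius, and $\|\cdot\|_{\rm op}$ is the operator norm. We set $\alpha=1/(4K-2)$, $d=2K4^K$ and $n_0=6(d+2)$. The $N(0,\sigma^2)$ density is $\varphi_\sigma$, and $\varphi=\varphi_1$.

### 3.1 Personalized estimates

Take a minimal $\gamma$-net of the unit ball of $\mathbb R^q$, with $\gamma=\min(\sigma,1)(M^3np)^{-1/2}$. A *dictionary* assigns $K$ points of the net to each variable. Its *codebook* consists of the at most $K^p$ matrices obtained by choosing one of these points in each row.

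For every dictionary, each client fits least squares over the codebook using its first $n-1$ observations. It reports the squared prediction error on its last observation. The server selects the dictionary with the smallest total error, and each client keeps the corresponding fit. If $n\le3$, we use the zero estimate.

### 3.2 Details of the variable-level algorithm

Fix a variable $j$ and let $n\ge n_0$. Appendix B.3 gives the variant for smaller $n$.

**Replicates.** Each client divides its observations into $d+2$ blocks of nearly equal size. It rotates each block, by an orthogonal matrix depending only on column $j$, so that this column becomes $(R,0,\dots,0)^\top$. The other columns and the errors remain standard Gaussian and independent of column $j$. Only the leading observation of each block now involves $\theta_{mj}$.

The client sets aside $2d+1$ of the other observations. The remaining $n-3d-3$ observations of all clients are used to compute a pilot estimate of the rows other than $j$. Let $\Delta_m$ be its error. The residuals of the leading observations, divided by $R$, are
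$$w_{ml}=\theta_{mj}+g_{ml}/R_{ml},\qquad l\le d+2. \tag{1}$$
The residuals of the observations set aside are denoted by $g_{ml}$, $d+2<l\le3d+3$. Given the pilot, all the $g_{ml}$ are independent, with law $N(0,C_m)$ for $C_m=\sigma^2I+\Delta_m^\top\Delta_m$. The $R_{ml}$ are independent of each other, of the pilot and of the $g_{ml}$, and $\mathbb ER_{ml}^{-2}\lesssim1/n$.

The *full version* uses the pilot of Section 3.1, with an artificial null covariate in place of $j$. The *fast version* uses the zero pilot if $n<n_0p$. If $n\ge n_0p$, it instead takes $w_{ml}$ to be row $j$ of the least squares estimate on block $l$. Then (1) holds with $C_m=\sigma^2I$, and the additional $g_{ml}$ are simulated.

**Moment fit.** For a unit vector $u$, define a linear functional on polynomials of degree at most $d$ by
$$T_m^u(z^i)=\binom di^{-1}\sum_{J\subset[d],\,|J|=i}\ \prod_{l\in J}\langle u,w_{ml}\rangle,\qquad 0\le i\le d. \tag{2}$$
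Consider a set $I$ of clients, a scale $h>0$ and a subspace of dimension $r$. Fix a set $\mathcal U$ of $rK^2+r$ unit vectors in the subspace, any $r$ of which are linearly independent. Up to isometry, we take $\mathcal U$ to depend only on $r$ and $K$.

A *candidate* $\nu$ is a list of at most $K$ points in the unit ball of the subspace, with nonnegative weights summing to one. Let $\eta(\nu)$ be the least $\eta$ with the following property. For every $u\in\mathcal U$ there are numbers $|e_{a,i}|\le\eta h^i$ such that, for all $P$ of degree at most $d$,
$$\frac1{|I|}\sum_{m\in I}T^u_m(P)=\int P(\langle u,\cdot\rangle)\,d\nu+\sum_{a\in\nu}\sum_{i=1}^de_{a,i}P^{(i)}(\langle u,a\rangle). \tag{3}$$
The *moment fit* minimizes $\eta(\nu)$. A minimizer exists by compactness.

**Algorithm 1.**

1. Each client uploads its replicates and additional residuals.
2. The server computes the symmetric part $\hat S$ of $M^{-1}\sum_mw_{m,d+1}w_{m,d+2}^\top$, and the projection $\Pi$ onto its top $\min(K,q)$ eigenvectors.
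3. It computes $\hat v_m=\sum_{l>d+2}\|\Pi g_{ml}\|^2$. Given a bound $V\ge M^{-1}\sum_m\mathbb E\|C_m\|_{\rm op}$, it forms the strata $I_0=\{m:\hat v_m<2V\}$ and $I_t=\{m:2^tV\le\hat v_m<2^{t+1}V\}$ for $t\ge1$.
4. For each nonempty stratum it computes the moment fit $\nu_t$ in the range of $\Pi$, at scale $h_t=(2^tV/n)^{1/2}$.
5. It returns $\hat\mu_j=\sum_t(|I_t|/M)\nu_t$.

Appendix B.3 gives the value of $V$ for each version. Each fit is a semialgebraic problem whose size depends only on $K$. For fixed $K$, the fast version therefore takes one communication round and polynomial time, counting arithmetic operations.

### 3.3 Risk of the Personalized Estimates

**Theorem 1.** *For all $M,n,q\ge1$,*
$$cD\ \le\ \mathcal R_{\rm cl}\ \le\ CD+C\,\frac{(p+\sigma^2)\,pq\log(Mnp)}{M}.$$
*The estimator of Section 3.1 attains the upper bound.*

This measures the value of fusing whole rows. Suppose instead that every entry has its own partition and is bounded by $q^{-1/2}$. The columns are then $q$ rescaled copies of the problem with one response. For large $M$, Theorem 1 gives them a total risk of order $\min\{p,\ q\sigma^2(K^{2p/n}-1)\}$. Row-wise structure removes the factor $q$.

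## 4 Statistical Limits: Variable-Level Structure

### 4.1 Technical Notation

The noise level of the fast version is
$$s_0^2=\big(\sigma^2+p\,\mathbf 1\{n<n_0p\}\big)/n .$$
We have $s_0\asymp s$ unless $n_*<n<n_0p$. The endpoints of this window differ by a factor $O(\log p)$. For the full version we use the condition
$$M\ge q^6+\Lambda^3,\qquad M\ge\Lambda pq\log(Mnp). \tag{4}$$
For fixed $0<\omega\le4^{-K}$, let $\mathcal P_j(b)\subset\mathcal P$ be the class in which every group of variable $j$ has at least $\omega M$ clients and distinct effects are at least $b$ apart. The other variables are unrestricted.

### 4.2 Theoretical Results

**Effects and proportions.** The main result needs no separation.

**Theorem 2.**

*(a) If $M\ge C$, then $\mathcal R_{\rm var}\ge c\min\{1,\ sM^{-1/(4K-2)}\}$.*

*(b) Under (4), the full version has risk at most $CsM^{-1/(4K-2)}$.*

*(c) For every $M$, the fast version has risk at most*
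$$C\big(s_0M^{-1/(4K-2)}+\sigma\sqrt{q/n}\,M^{-1/4}\big).$$

For example, let $\sigma=1$, $q\le p$ and $n\le n_*$. By (a) and (c), of order $(p/(n\epsilon^2))^{2K-1}$ clients are necessary and sufficient for any small accuracy $\epsilon$, and polynomial time suffices.

**Separated groups.** We next count the groups and estimate their effects.

**Theorem 3.** *Fix $q$, $\omega$ and $\beta\in(0,1/3)$, and let the constants depend on them. Let $b\le c$. Assume (4) for the upper bounds and $M\ge C$ for the lower bounds.*

*(a) If $b\ge CsM^{-1/(4K-4)}$, some estimator finds the number of groups of variable $j$ with probability at least $1-\beta$ throughout $\mathcal P_j(b)$. If $b\le csM^{-1/(4K-4)}$, every estimator fails with probability at least $1/3$ somewhere in $\mathcal P_j(b)$.*

*(b) Restrict $\mathcal P_j(b)$ to exactly $K$ groups, let $b\ge CsM^{-1/(4K-2)}$, and put*
$$\epsilon_*=\frac{s}{\sqrt M}\Big(1+\frac sb\Big)^{2K-2}.$$
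*Some estimator recovers the set of effects within Hausdorff distance $C\epsilon_*$ with probability at least $1-\beta$ throughout this class. Every estimator has error at least $c\epsilon_*$ with probability at least $1/3$ somewhere in it.*

*With $s_0$ in place of $s$, the upper bounds hold in polynomial time and without (4).*

The groups of variable $j$ have pooled sample sizes of order $Mn$, so the oracle rate is $\sigma/\sqrt{Mn}$. By (b), it is attainable exactly when $D\lesssim\sigma^2$ and $b\gtrsim\sigma/\sqrt n$. The first condition means that $n\gtrsim p$ or $\sigma^2\gtrsim p$. By (a), a gap far above the oracle rate may still be too small for any method to count the groups.

## 5 Conclusions

One quantity governs both purposes of row-wise fusion. The error $D$ that remains in the best personalized model is also the variance that the other variables add when one variable is studied. This gives matching bounds for all local sample sizes, including those at which clients cannot be classified.

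The results assume isotropic Gaussian covariates and equal sample sizes, and the constants grow quickly with $K$. The guarantees hold for each variable separately. We have not optimized condition (4) or the second term in Theorem 1. Inside the window $n_*<n<n_0p$, our optimal estimators use exhaustive search, and we do not know how much of the gain is available in polynomial time.

## Appendix A: Proof of Theorem 1

For every fixed $k$,
$$D_n\asymp p\ \text{ if } n\le k,\qquad D_{n-k}\lesssim D_n\ \text{ if } n>k. \tag{5}$$
Indeed, if $n\le\max(2k,\sqrt p)$, then $\sigma\ge p^{-A}$ gives $D_n\asymp p$. Otherwise, replacing $n$ by $n-k$ multiplies the exponent $2p/n$ by at most 2 and increases it by at most $4k$.

Call the problem *underdetermined* if $p\ge p_0$ and $n\le c_0p$, where $p_0$ is a large constant and $c_0$ a small one. In the opposite case $p/n$ is bounded, so
$$D\asymp\min(p,\sigma^2p/n)\lesssim\sigma^2. \tag{6}$$

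In the underdetermined case we use the following prior. Let $p'$ be the largest multiple of $K$ that is at most $p-1$. Take $K$ equally spaced numbers, symmetric about zero. Let $\vartheta\in\mathbb R^{p-1}$ be uniform among the vectors whose first $p'$ coordinates contain each number equally often and whose other coordinates vanish. Choose the spacing so that
$$\|\vartheta\|^2=U:=e^{-9}K^{-2K}D.$$
Each squared entry is at most $3U/p'\le1$. We place $\vartheta$ in rows $2,\dots,p$ of the first column of $\Theta_m$ and set the other columns to zero. Those columns carry no information, so we may take $q=1$ in the lower bounds.

### A.1 The posterior is spread out

**Lemma 1.** *In the underdetermined case, observe at most $n$ independent pairs $(x,\langle x,\vartheta\rangle+\sigma\varepsilon)$. There is a constant $\delta>0$ such that two independent posterior draws satisfy*
$$\mathbb P(\|\vartheta-\vartheta'\|^2\le\delta U)\le e^{-c\sqrt p}.$$

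*Proof.* Put $N=\max(n,\lceil\sqrt p\rceil)\le c_0p$. Then
$$1+U/\sigma^2\le e^{-8}K^{2p'/N}. \tag{7}$$
For $N=n$, this follows from the definition of $U$, since $p-p'\le K$ and $c_0$ is small. Otherwise it follows from $U/\sigma^2\le p^{1+2A}$.

Rescale so that $U+\sigma^2=1$. The response vector $y$ is then standard Gaussian, so the event $\mathcal E=\{\|y\|^2\le4N\}$ fails with probability at most $e^{-cN}$.

Let $Q$ be the law under which $y$ is standard Gaussian and independent of the covariates. Let $L_\vartheta$ be the likelihood ratio with respect to $Q$, and let $L$ be its prior mean. For independent prior draws, put
$$W=\mathbf 1_{\mathcal E}\,\mathbb E_{\vartheta,\vartheta'}\big[L_\vartheta L_{\vartheta'}\mathbf 1\{\|\vartheta-\vartheta'\|^2\le\delta U\}\big].$$
The probability in the lemma is at most $e^{-cN}+\mathbb E_Q(W/L)$. Since $W\le L^2$, the second term is at most $(\mathbb E_QW)^{1/2}$.

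Put $r=\langle\vartheta,\vartheta'\rangle$. Averaging $\varphi_\sigma(y-\langle x,\vartheta\rangle)\varphi_\sigma(y-\langle x,\vartheta'\rangle)$ over $x$ gives the standard bivariate normal density with correlation $r$, evaluated at $(y,y)$. Its ratio to $\varphi(y)$ is at most $(1-r^2)^{-1/2}\varphi(y)e^{y^2/2}$. Hence
$$\mathbb E_Q[\mathbf 1_{\mathcal E}L_\vartheta L_{\vartheta'}]\le e^{2N}(1-r^2)^{-N/2}.$$

Suppose the vectors differ in $\ell$ coordinates. Then $\|\vartheta-\vartheta'\|^2\ge cU\ell/p$. On the event in $W$ we therefore have $\ell\le C\delta p$, $r\ge0$ and
$$1-r^2\ge1-r=\sigma^2+\tfrac12\|\vartheta-\vartheta'\|^2\ge\max(\sigma^2,c\ell/p).$$
The prior has at least $K^{p'}(p+1)^{-K}$ support points. Thus
$$\mathbb E_QW\le(p+1)^K\sum_{0\le\ell\le C\delta p}e^{2N}K^{-p'}\Big(\frac{eKp}{\ell}\Big)^{\ell}\min\Big(\frac1{\sigma^2},\frac{Cp}{\ell}\Big)^{N/2},$$
where the counting factor is 1 for $\ell=0$.

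If $\ell\log(eKp/\ell)\le N$, the summand is at most $e^{-N}$ by (7). Otherwise $\ell/p\ge c(N/p)^2$, and its logarithm is at most
$$-p'\log K+\ell\log(eKp/\ell)+CN\log(ep/N).$$
This is at most $-cp$ when $\delta$ and $c_0$ are small. Since $N\ge\sqrt p$, the lemma follows. ∎

### A.2 Details of the proof of Theorem 1

**Lower bound.** In the underdetermined case, set the first row to zero and draw $\vartheta$ independently for each client. The Bayes risk is $\frac12\mathbb E\|\vartheta-\vartheta'\|^2$, which is at least $\delta U/4$ by Lemma 1.

Otherwise, take the entries of the first column to be independent signs times $a=\min(1,\sigma/\sqrt n)$. Even if all other signs are revealed, the two laws for a given sign have Kullback–Leibler divergence $2na^2/\sigma^2\le2$. Each entry contributes at least $ca^2$ to the risk, and (6) applies.

**Upper bound.** By (5), assume $n\ge4$. Rounding each effect to the net changes the law of the data by at most $1/M$ in total variation, by Pinsker's inequality. The loss is at most $4p$. At the cost of a factor 2 and an additive term $Cp/M$, we may therefore assume that all $\Theta_m$ lie in the codebook of one dictionary $\xi_*$.

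Put $n'=n-1$. A matrix $\Theta_m+\Delta$ fits at least as well as $\Theta_m$ with probability at most
$$\mathbb Ee^{-\|X\Delta\|^2/8\sigma^2}=\det\Big(I+\frac{\Delta^\top\Delta}{4\sigma^2}\Big)^{-n'/2}\le\Big(1+\frac{\|\Delta\|^2}{4\sigma^2}\Big)^{-n'/2}.$$
Write $\Delta_m^\xi$ for the error of the fit under dictionary $\xi$. A union bound gives
$$\mathbb P\big(1+\|\Delta_m^{\xi_*}\|^2/4\sigma^2\ge t\big)\le K^pt^{-n'/2}.$$
Integrating, with $t_0=K^{2p/n'}$, we get
$$\mathbb E\|\Delta_m^{\xi_*}\|^2\le4\sigma^2\Big(t_0-1+\frac{2t_0}{n'-2}\Big)\lesssim\sigma^2(t_0-1).$$
Together with the bound $4p$ and (5), this gives $\mathbb E\|\Delta_m^{\xi_*}\|^2\lesssim D$.

Now condition on the fits. Up to a term independent of $\xi$, the validation loss is $Z_m^\xi=\|\Delta^\top x\|^2-2\sigma\langle\varepsilon,\Delta^\top x\rangle$, where $\Delta=\Delta_m^\xi$. For $\lambda=1/(4(p+\sigma^2))$,
$$\mathbb Ee^{-\lambda Z_m^\xi}\le\mathbb Ee^{-\lambda\|\Delta^\top x\|^2/2}\le(1+\lambda\|\Delta\|^2)^{-1/2}\le e^{-\lambda\|\Delta\|^2/4}.$$
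There are at most $(3/\gamma)^{Kpq}$ dictionaries, so
$$\mathbb E\max_\xi\sum_m\big(\tfrac14\|\Delta^\xi_m\|^2-Z_m^\xi\big)\le\lambda^{-1}Kpq\log(3/\gamma).$$
The selected dictionary has $\sum_mZ_m^{\xi}\le\sum_mZ_m^{\xi_*}$, and the latter sum has mean $O(MD)$. Since $\log(3/\gamma)\lesssim\log(Mnp)$, the theorem follows. ∎

## Appendix B: Proof of the Upper Bounds in Theorem 2

### B.1 Interpolation with bounded derivatives

The atoms may be far apart compared with the noise. We therefore need test polynomials whose bounds do not depend on the distances between atoms.

**Lemma 2.** *Let $Z\subset\mathbb R$ have at most $L$ points, and let $\|\psi^{(i)}\|_\infty\le1$ for $0\le i<L$. There is a polynomial $P$ of degree at most $L2^L$ such that $P=\psi$ on $Z$ and $|P^{(i)}(z)|\le C_L$ for all $z\in Z$ and $i\ge0$.*

*Proof.* Divide $Z$ into clusters by cutting every gap of length at least 1. By addition, it suffices to match $\psi$ on one cluster $Z'$ and zero on the others.

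Translate so that $0\in Z'$. The convex hull $J$ of $Z'$ lies in $[-L,L]$. Order the other points so that $1\le|z_1|\le|z_2|\le\cdots$. Each is at distance at least 1 from $J$. Put
$$\chi(z)=\prod_i(1-z/z_i)^{2^{i-1}L}.$$
The coefficients of $\chi$ are bounded, and $|1-z/z_i|\ge1/(L+1)$ on $J$. So $\psi/\chi$ has bounded derivatives on $J$ up to order $L-1$. By Newton's formula, its interpolating polynomial $P_0$ on $Z'$ has degree less than $L$ and bounded coefficients.

The product $P=P_0\chi$ has the required values and degree, and its derivatives on $Z'$ are bounded. At $z_i$, split $P$ into three factors.

- The product of $P_0$ and the first $i-1$ factors of $\chi$ has bounded coefficients and degree less than $2^{i-1}L$. Its derivatives at $z_i$ are $O(|z_i|^{2^{i-1}L})$.
- The $i$th factor has all its derivatives at $z_i$ of size $O(|z_i|^{-2^{i-1}L})$.
- The later factors have bounded derivatives at $z_i$.

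The product rule finishes the proof. ∎

### B.2 Stability of the moment fit

Write $\nu^u$ for the projection of $\nu$ onto $u$.

**Lemma 3.** *Let two candidates $\mu,\nu$ have at most $L$ points in total, where $2\le L\le2K$, and suppose $\eta(\mu),\eta(\nu)\le\eta$. For $u\in\mathcal U$, $\ell\ge h$ and smooth $\psi$,*
$$\Big|\int\psi\,d(\mu^u-\nu^u)\Big|\le C\eta\,\frac h\ell\,\max_{0\le i<L}\ell^i\|\psi^{(i)}\|_\infty. \tag{8}$$
*Moreover, with a constant depending on $K$ and $r$,*
$$W_1(\mu,\nu)\le Ch\big(\eta+\eta^{1/(L-1)}\big). \tag{9}$$

*Proof.* Apply Lemma 2 to the projected points in units of $\ell$, and subtract the two identities (3). Since $(h/\ell)^i\le h/\ell$ for $i\ge1$, this gives (8).

Consider adjacent projected points at distance $g$. Apply (8) with $\ell=\max(g,h)$ to a smooth step between them, with $\|\psi^{(i)}\|_\infty\lesssim g^{-i}$. On this interval the two distribution functions differ by at most
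$$\min\big\{1,\ C\eta\big(h/g+(h/g)^{L-1}\big)\big\}.$$
Multiplying by $g$ and summing over the intervals proves (9) for $\mu^u$ and $\nu^u$.

By the choice of $\mathcal U$, there is $c>0$ such that, for each $v$, at most $r-1$ directions satisfy $|\langle u,v\rangle|<c\|v\|$. Consequently:

$(\ast)$ For any $K^2$ vectors, at least $r$ directions in $\mathcal U$ preserve all their lengths up to the factor $c$.

Apply this to the differences between points of $\mu$ and points of $\nu$. For such a direction, an optimal coupling of the projections lifts to a coupling of $\mu$ and $\nu$ whose cost is at most $1/c$ times larger. ∎

### B.3 Details of the proof of Theorem 2(b) and (c)

Drop the index $j$, and first let $n\ge n_0$. Let $V_2^2\ge M^{-1}\sum_m\mathbb E(\operatorname{tr}C_m)^2$. We show that
$$\mathbb EW_1(\hat\mu,\mu)\lesssim(V/n)^{1/2}M^{-\alpha}+(V_2/n)^{1/2}M^{-1/4}. \tag{10}$$

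**Step 1: the subspace.** Put $S=M^{-1}\sum_m\theta_m\theta_m^\top$, and let $\zeta_m,\zeta_m'$ be the errors of the last two replicates. Let $G_a$ be the group with effect $a$, and define
$$\varrho=\Big\|\frac1M\sum_m\zeta_m\zeta_m'^\top\Big\|+\sum_a\frac{\|\sum_{m\in G_a}(\zeta_m+\zeta_m')\|^2}{2M|G_a|}.$$
Applying $xy\le(x^2+y^2)/2$ to the cross term of each group gives
$$\tfrac12S-\varrho I\preceq\hat S\preceq\tfrac32S+\varrho I.$$
Conditional independence and $\max_m\mathbb E\operatorname{tr}C_m\le\sqrt MV_2$ give $\mathbb E\varrho\lesssim V_2/(n\sqrt M)$.

Since $S$ has rank at most $K$, every eigenvalue of $\hat S$ after the $K$th is at most $\varrho$. Thus $u^\top Su\le4\varrho$ for unit vectors $u\in\ker\Pi$, and $\operatorname{tr}((I-\Pi)S)\le4K\varrho$. Projecting $\mu$ by $\Pi$ moves it by at most $\sqrt{4K\varrho}$ in $W_1$. This accounts for the second term of (10).

**Step 2: one stratum.** Put $v_m=\|\Pi C_m\Pi\|_{\rm op}$ and $B_m=(1+v_m/\hat v_m)^d$. Given the pilot and $\Pi$, the ratio $\hat v_m/v_m$ dominates a $\chi^2_{2d+1}$ variable and has bounded mean. Hence $\mathbb EB_m\lesssim1$ and $\mathbb E[B_m\hat v_m]\lesssim\mathbb Ev_m$. By Markov's inequality, $N_t=\sum_{m\in I_t}B_m$ satisfies
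$$N_t\ge|I_t|,\qquad \mathbb EN_t\lesssim M2^{-t}.$$

Condition on the pilot, $\Pi$ and the $\hat v_m$. By the binomial theorem, $T_m^u((z-\langle u,\theta_m\rangle)^i)$ equals (2) with $w_{ml}-\theta_m$ in place of $w_{ml}$. For $i\ge1$, these variables are centered and independent across clients. For $m\in I_t$, their second moments are at most $C(v_m/n)^i\le Ch_t^{2i}B_m$.

Let $\mu^{(t)}$ be the projected distribution of effects in $I_t$. Expand $P$ around each client's own effect and add the terms within each group. This gives a representation (3) for $\mu^{(t)}$, and shows that
$$\mathbb E\,\eta(\mu^{(t)})^2\lesssim N_t/|I_t|^2 \tag{11}$$
conditionally. Since $\eta(\nu_t)\le\eta(\mu^{(t)})$, inequality (9) with $L=2K$ yields
$$|I_t|\,\mathbb EW_1(\nu_t,\mu^{(t)})\lesssim h_t\big(N_t^{1/2}+N_t^\alpha|I_t|^{1-2\alpha}\big)\lesssim h_tN_t^{1-\alpha}.$$

**Step 3: all strata.** By convexity of $W_1$ and Jensen's inequality, the strata contribute at most
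$$\frac CM\sum_{t\ge0}(2^tV/n)^{1/2}(M2^{-t})^{1-\alpha}\lesssim(V/n)^{1/2}M^{-\alpha}.$$
The series converges because $\alpha\le1/6$. This proves (10).

**Step 4: the two versions.** For the zero pilot, take $V=\sigma^2+p$ and $V_2=q\sigma^2+p$. For blockwise least squares, take $V=\sigma^2$ and $V_2=q\sigma^2$. This proves (c).

For the full version, Theorem 1, (4) and (5) allow $V=C(\sigma^2+D)$. Since $\|\Delta_m\|^2\le4p$, we may take
$$V_2^2\lesssim q^2\sigma^4+p(\sigma^2+D)\le(q^2+\Lambda)(\sigma^2+D)^2.$$
By (4), $q^2+\Lambda\le2M^{1/3}$. The second term of (10) is then $O(sM^{-1/6})$, which proves (b).

**Step 5: very small clients.** If $n<n_0$, then $s^2\asymp s_0^2\asymp p+\sigma^2$ by (5). The bounds are trivial for $M=1$. Otherwise, split the clients into random halves and use one observation $(x,y)$ from each client. The distribution of effects in either half is within $O(M^{-1/2})$ of $\mu$ in expected $W_1$.

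On the first half, let $\hat S$ be the average of $(x_j^2-1)yy^\top/2$. Each term has mean $\theta_m\theta_m^\top$, and the average has expected Frobenius error $O((p+q\sigma^2)/\sqrt M)$. The eigenvalue argument of Step 1 applies with this error as $\varrho$.

On the second half, replace (2) by
$$T_m^u(z^i)=\mathrm{He}_i(x_j)\langle u,y\rangle^i/i!,$$
where $\mathrm{He}_i$ is the monic Hermite polynomial. Gaussian integration by parts shows that its mean is $\langle u,\theta_m\rangle^i$. Its second moment is $O((p+\sigma^2)^i)$. Use one stratum and $h^2=p+\sigma^2\ge1$. The true candidate then has $\mathbb E\eta^2\lesssim1/M$, and (9) gives both bounds. ∎

## Appendix C: Proof of the Lower Bound in Theorem 2

We take $j=1$. The other rows are drawn as in Appendix A in the underdetermined case. Otherwise we set $\vartheta=0$ and $U=0$. By (6), $U+\sigma^2\asymp ns^2$ in both cases.

### C.1 A Fisher information bound

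**Lemma 4.** *Let $\nu_\tau=\sum_i\pi_i(\tau)\delta_{a_i(\tau)}$ be a smooth family on a compact interval, with finitely many atoms in $[-1,1]$ and positive weights. Suppose its moments of order less than $k$ do not depend on $\tau$, where $k\ge1$. Let the first coefficient be $bZ$, with $Z\sim\nu_\tau$ independent of $\vartheta$. If $b\le cs$, the Fisher information about $\tau$ in one client's data is at most $C(b/s)^{2k}$. The constants may also depend on $k$ and the family.*

*Proof.* Rotate the observations so that the first column is $(R,0,\dots,0)^\top$, with $R^2\sim\chi^2_n$. The last $n-1$ observations, denoted by $\mathcal D$, involve only $\vartheta$. The first response is
$$bRZ+\langle g,\vartheta\rangle+\sigma\varepsilon,$$
where the observed vector $g$ is standard Gaussian and independent of $(\mathcal D,\vartheta,R)$. A dot will denote differentiation in $\tau$.

**Step 1: a crude bound.** By Taylor's formula and the moment condition, there is a signed measure $\kappa$ on $[-1,1]$, of bounded total variation, such that
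$$\partial_\tau\int\psi\,d\nu_\tau=\int\psi^{(k)}d\kappa. \tag{12}$$

Consider first the observation $tZ+\varepsilon$, with density $f$. For $t\le1$, (12) gives
$$|\dot f(y)|\lesssim t^k(1+|y|)^ke^{|y|}\varphi(y),\qquad f(y)\gtrsim e^{-|y|}\varphi(y).$$
For $t>1$, reveal the index $i$ of the atom. The score becomes $\dot\pi_i/\pi_i+t\dot a_i\varepsilon$, and hiding $i$ replaces it by a conditional expectation. In both cases the score has fourth moment $O(t^{4k})$.

Adding independent noise again replaces the score by a conditional expectation. So, conditionally on $R$, $g$, $\mathcal D$ and any function of $(\mathcal D,\vartheta)$,
$$\mathbb E(\text{score})^4\le C(bR/\sigma)^{4k}. \tag{13}$$
If $U=0$, this proves the lemma. Assume from now on that the problem is underdetermined. Call a quantity *negligible* if it is $O(p^{-B})$ for every fixed $B$.

**Step 2: splitting the posterior.** By Lemma 1 and Markov's inequality, outside a negligible set of values of $\mathcal D$, every ball of radius $\sqrt{\delta U}/2$ has posterior mass at most $e^{-c\sqrt p}$. Fix such a $\mathcal D$. In this step, measure lengths in units of $\sqrt U$, and put $\epsilon=p^{-1/10}$ and $\lambda=p^{1/10}$.

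Start with any subset of the support that has mass at least $e^{-\lambda}$. It lies in the ball of radius $\rho=1$ about zero. If some ball of squared radius $\rho^2-\epsilon^2$ contains at least a fraction $e^{-\lambda}$ of its mass, intersect the set with that ball, update $\rho$, and repeat.

During the first $\epsilon^{-2}$ steps, the mass stays above $e^{-2p^{3/10}}$. The bound on small balls therefore keeps $\rho^2$ above $\delta/4$, so the procedure stops. Call the final set a *piece*, and let $z$ and $\rho$ be the center and radius of its ball.

For a unit vector $v$, the part of this ball with $\langle v,\vartheta-z\rangle\ge\epsilon$ lies in the ball about $z+\epsilon v$ of squared radius $\rho^2-\epsilon^2$. It therefore carries less than a fraction $e^{-\lambda}$ of the piece. The same holds for the ball about $z$ of that radius. So two independent draws $\zeta,\zeta'$ of $\vartheta-z$ from the piece satisfy, except with negligible probability,
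$$\rho^2-\epsilon^2\le\|\zeta\|^2\le\rho^2,\qquad|\langle\zeta,\zeta'\rangle|\le\epsilon. \tag{14}$$

Remove pieces in this way until the remaining mass is below $e^{-\lambda}$. Reveal which piece, if any, contains $\vartheta$. This can only increase the Fisher information.

The remainder and the excluded values of $\mathcal D$ have negligible probability and are independent of $R$. Since $ns^2/\sigma^2\le\Lambda\le p^C$, (13) shows that they contribute $O((b/s)^{2k})$.

**Step 3: a piece looks Gaussian.** Return to the original units and fix $\mathcal D$, a piece and $R$. Subtract $\langle g,z\rangle$ from the response and divide by $a=(\rho^2U+\sigma^2)^{1/2}\asymp s\sqrt n$. Put $t=bR/a$ and $\bar\sigma=\sigma/a\ge p^{-C}$. Given $g$, the response has density
$$f(y)=\int F(y-tv)\,\nu_\tau(dv),\qquad F(y)=\mathbb E_\zeta\,\varphi_{\bar\sigma}\big(y-\langle g,\zeta\rangle/a\big).$$

For given draws $\zeta_1,\dots,\zeta_{2l}$, the variables $\langle g,\zeta_i\rangle/a+\bar\sigma\varepsilon_i$ are jointly Gaussian. Write their covariance as $I+\Gamma$. By (14), $\max|\Gamma_{ii'}|\le C\epsilon$ except with negligible probability.

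The second moment of $F^{(k)}(y)$ is the average, over two draws, of a mixed derivative of their joint density at $(y,y)$. For the exceptional draws, use $\|\varphi_{\bar\sigma}^{(k)}\|_\infty\le p^C$. We obtain, uniformly in $y$,
$$\mathbb E_gF^{(k)}(y)^2\le Ce^{-3y^2/4}+\text{negligible}. \tag{15}$$

We also need a lower tail bound for $F$. We have $\mathbb E_g(F(y)/\varphi(y)-1)^{2l}=\mathbb EH(\Gamma)$, where
$$H(\Gamma)=\sum_{J\subset[2l]}(-1)^{|J|}\det(I+\Gamma_J)^{-1/2}\exp\Big(-\frac{y^2}2\mathbf 1^\top\big[(I+\Gamma_J)^{-1}-I\big]\mathbf 1\Big)$$
and $\Gamma_J$ is a principal submatrix. This function is analytic and bounded on the complex symmetric matrices with entries at most $c_l/(1+y^2)$ in modulus.

If row $i$ of $\Gamma$ vanishes, the terms for $J$ and $J\cup\{i\}$ cancel. Every monomial in the Taylor series of $H$ thus involves all $2l$ indices, so it has degree at least $l$. The Schwarz lemma gives, on the same domain,
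$$|H(\Gamma)|\le C_l\big((1+y^2)\max|\Gamma_{ii'}|\big)^l.$$

Fix $B$ and let $y^2\le B\log p$. For typical draws the last bound is $O((p^{-1/10}\log p)^l)$. For the exceptional draws, $|H|\le(1+1/(\bar\sigma\varphi(y)))^{2l}$, which is polynomial in $p$. Since $l$ and $B$ are arbitrary, Markov's inequality shows that
$$\int\varphi(y)\,\mathbb P_g\big(F(y)<\varphi(y)/2\big)\,dy\quad\text{is negligible}. \tag{16}$$

**Step 4: the information in a piece.** Let
$$G=\big\{y:\ y^2\le B\log p,\ \ f(y)\ge\tfrac12\pi_1\varphi(y-ta_1)\big\}.$$
By (12), $\mathbb E_g\dot f(y)^2\le Ct^{2k}\sup_{|v|\le1}\mathbb E_gF^{(k)}(y-tv)^2$. With (15), this gives
$$\mathbb E_g\int_G\dot f^2/f\le Ct^{2k}e^{Ct^2}.$$

Since $f(y)\ge\pi_1F(y-ta_1)$, the second condition defining $G$ can fail only where $F(y-ta_1)<\varphi(y-ta_1)/2$. Where it fails, $f(y)\le\varphi(y-ta_1)$. By (16), this set has negligible expected mass under $f$.

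Given $\zeta$ and $Z$, the response is Gaussian with mean at most $t$ in modulus and variance at most 1. The first condition therefore fails with probability at most $Ce^{t^2/2}p^{-B/4}$. By Cauchy–Schwarz and (13),
$$\mathbb E_g\int_{G^c}\dot f^2/f\le C(t/\bar\sigma)^{2k}e^{Ct^2}p^{-B/8}.$$
For a large enough constant $B$, this is also at most $Ct^{2k}e^{Ct^2}$.

Finally, $t^2\le C(b/s)^2R^2/n$. For $b\le cs$, averaging over $R$ gives $C(b/s)^{2k}$. ∎

### C.2 Details of the proof of Theorem 2(a)

Draw the clients independently. The Hellinger distance along a path is at most the integral of the square root of the Fisher information. By Lemma 4, the laws of all the data therefore satisfy
$$\mathrm{TV}(P_\tau,P_{\tau'})\le C|\tau-\tau'|\sqrt M\,(b/s)^k. \tag{17}$$

Start from the uniform distribution on $K$ equally spaced points of $[-1/2,1/2]$. The map from atoms and weights to the moments of orders $1,\dots,2K-1$ is locally invertible there. Indeed, by Hermite interpolation, a functional $\sum_i\dot\pi_i\psi(a_i)+\pi_i\dot a_i\psi'(a_i)$ that vanishes on all polynomials of degree at most $2K-1$ must have $\dot\pi=\dot a=0$.

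Varying only the last moment gives a family $\nu_\tau$ with $K$ atoms, to which Lemma 4 applies with $k=2K-1$. Some atom has nonzero velocity, because otherwise the fixed lower moments would force $\dot\pi=0$ as well. Shorten the path and parametrize it by $[0,1]$, so that:

- all gaps are at least $1/K$, and all weights are at least $1/(2K)$;
- the supports of $\nu_0$ and $\nu_\tau$ are at Hausdorff distance at least $c\tau$.

Take $b=c\min\{1,sM^{-\alpha}\}$ with $c$ small. Both priors are supported on $\mathcal P$, and (17) gives $\mathrm{TV}(P_0,P_1)\le1/10$. The two scaled distributions are at $W_1$-distance of order $b$. For $M\ge C$, the empirical distribution $\mu_1$ is within a quarter of that distance of its population version with probability at least $0.99$. Le Cam's two-point argument gives $\mathcal R_{\rm var}\gtrsim b$. ∎

## Appendix D: Proof of Theorem 3

### D.1 Upper bounds

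Work in all of $\mathbb R^q$, with $\Pi=I$ and scale $h=s$. Keep the clients with $\hat v_m<C'V$, where $C'$ is a large constant. By Markov's inequality, with probability at least $1-\beta/2$, at most $\omega M/2$ clients are discarded. The distribution $\mu'$ of the remaining effects then has the same atoms as $\mu_j$, with weights at least $\omega/2$.

By the argument for (11), with overall probability at least $1-\beta$ we also have
$$\eta(\mu')\le\eta_0:=CM^{-1/2}.$$
For $n<n_0$, the same holds with the Hermite functionals and no discarding. For the fast version, it holds with $h=s_0$. We work on this event.

**(a)** Report the least number of points of a candidate with $\eta(\nu)\le\eta_0$. This is at most the true number. If a candidate with fewer points qualified, (9) with $L=2K-1$ would give
$$W_1(\mu',\nu)\lesssim sM^{-1/(4K-4)}.$$
But some atom of $\mu'$ would be at distance at least $b/2$ from all its points, so $W_1(\mu',\nu)\ge\omega b/4$. This contradicts the assumption on $b$.

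**(b)** Report the points of the moment fit $\nu$. By (9), $W_1(\mu',\nu)\lesssim sM^{-\alpha}$. Each true atom $a$ therefore has a point $a'$ of $\nu$ within a small constant multiple of $b$. This matches the two lists bijectively.

By $(\ast)$, there are $q$ directions $u\in\mathcal U$ along which the true atoms are at least $cb$ apart. For each of them, choose $\psi$ equal to $z-\langle u,a'\rangle$ on an interval containing the projections of $a$ and $a'$, and zero at all other projected points. This can be done with $\|\psi^{(i)}\|_\infty\lesssim b^{1-i}$. Applying (8) with $\ell=\max(b,s)$ gives
$$\frac\omega2\,|\langle u,a-a'\rangle|\lesssim\eta_0\,s\,(\ell/b)^{2K-2}\lesssim\epsilon_*.$$
These directions are linearly independent, so $\|a-a'\|\lesssim\epsilon_*$.

### D.2 Lower bounds

In each construction below, the population weights are at least $2\omega$. For $M\ge C$, the sampled parameters thus have the intended number of groups and lie in $\mathcal P_1(b)$ with probability at least $0.99$. It suffices to bound the total variation between the two data laws by $1/10$.

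**(a)** Put $k=2K-2$ and $z_i=-1+2i/k$ for $0\le i\le k$. Give $z_i$ the weight $2^{1-k}\binom ki$. The even indices define a distribution $\nu_0$ with $K$ atoms, and the odd indices define a distribution $\nu_1$ with $K-1$ atoms. Their difference is a $k$th finite difference, so their moments of order less than $k$ agree. Scale both by $Kb$.

Apply Lemma 4 to $(1-\tau)\nu_0+\tau\nu_1$ near $\tau=1/2$. If $f_0$ and $f_1$ are the densities of one client's data, the Fisher information at $1/2$ is $2\int(f_1-f_0)^2/(f_0+f_1)$. This dominates their squared Hellinger distance. For $M$ clients, the total variation is therefore at most $C\sqrt M(b/s)^{2K-2}$, which is below $1/10$ under the assumption on $b$.

**(b)** First let $b\le c's$, with $c'$ small. Scale the path of Appendix C.2 by $Kb$, and compare $\tau=0$ with
$$\tau=cM^{-1/2}(s/b)^{2K-1}\le1.$$
By (17), the total variation is below $1/10$. The supports are at Hausdorff distance at least of order $b\tau\asymp\epsilon_*$.

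Now let $b>c's$, so that $\epsilon_*\asymp s/\sqrt M$. Take $K$ equally likely atoms spaced $b$ apart, and compare them with their translate by $cs/\sqrt M\le b$. Reveal the labels of the first row and subtract the untranslated effects. What remains is the family $\nu_\tau=\delta_\tau$ at scale $cs/\sqrt M$. Inequality (17) with $k=1$ bounds the total variation by $1/10$, while the supports are $cs/\sqrt M$ apart. ∎
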